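# THE STATISTICAL COST OF SMOOTH COORDINATES THAT MOVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fixed dimension, one unknown active subspace adds only a lower-order term to the risk of nonparametric regression. We show that smooth directions which change from point to point can cost a power of the sample size. Consider bounded functions on the $d$-torus with $L_p$-smoothness $t$ along an $\ell$-dimensional subspace $U(x)$ and $s<t$ across it, where $p\ge2$. If the field $U$ is known, the minimax squared $L_2$ risk has order $n^{-2s/(2s+D)}$ with $D=d-\ell(1-s/t)$. For an unknown $\gamma$-Hölder field we attain $D=d-\ell\min\{\gamma,1-s/t\}$ up to logarithms, in every dimension and for all $s,t$.

We prove converses for rough functions in large fixed dimension. There the unknown field has a polynomial cost exactly when $\gamma<1-s/t$. This holds for Hölder fields when $p=2$ and $t<1/2$. It holds for every $t$ when the regularity of the field is measured in $L_1$, $s\le1/p$, and $p$ is slightly above 2. For measurable fields, $p=2$ and $s\le1/2$, only a fraction $O(\ell/(sd))$ of the oracle's dimension reduction survives. The lower bounds come from Nikodym-type configurations of flats. For pointwise loss with measurable fields, $p=\infty$, $s\le1$ and $d\ge3\ell$, the minimax rate is exactly the isotropic one.

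## 1 INTRODUCTION

The directions in which a function is smooth often depend on location. They follow an edge in an image, or the normal spaces of a data manifold. An estimator that knows these directions can average over long, thin neighborhoods and converge as if the dimension were smaller. Methods that learn a local metric aim to obtain the same gain from the data.

Anonymous (2027) studied the cost of a single unknown frame. That paper determines the angular precision at which two frames become distinguishable. In a Gaussian multi-index model, it also shows that the risk is the sum of a function term and a representation term. In fixed dimension the second term has order $(\log n)/n$ and is negligible.

We let the frame depend on the point. The function has smoothness $t$ along an $\ell$-dimensional subspace $U(x)$ and smoothness $s<t$ across it, and the field $U$ has regularity $\gamma\in[0,1]$. Write

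$$\psi_n(D)=n^{-2s/(2s+D)},\qquad \gamma_*=1-s/t,\qquad D_*=d-\ell\gamma_*.$$

An oracle that knows $U$ attains $\psi_n(D_*)$, however irregular $U$ is. An estimator that ignores $U$ attains $\psi_n(d)$. Our results concern the effective dimension

$$\boxed{D_\gamma=d-\ell\min\{\gamma,\gamma_*\}.}\tag{1}$$

**When is a moving frame free?** For $\gamma$-Hölder fields, $\psi_n(D_\gamma)$ is attainable up to logarithms without knowing the field (Theorem 1). In particular, the oracle exponent is attained as soon as $\gamma\ge\gamma_*$.

Adding the entropy of the representation to that of the function does not predict this. At accuracy $r$, a frame must be specified to an angle of order $r^\Delta$, where $\Delta=1/s-1/t$ (Anonymous, 2027, Corollary 1). At that precision, Hölder fields have entropy of order $r^{-d\Delta/\gamma}$ (Kolmogorov & Tikhomirov, 1959). For $\gamma=\gamma_*$ this is $r^{-d/s}$, the entropy of the whole isotropic class. The estimator avoids this cost because it needs the field only at the centers of enough ellipsoids to cover the domain.

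**What does a rougher frame cost?** Below $\gamma_*$ the covering argument fails, and the failure can be exploited. For $s\le1/p$ and field classes that permit jumps, we prove

$$R_n^\star\ \gtrsim\ \psi_n\big(D_*+(1-\varepsilon)(D_\gamma-D_*)\big),\qquad
\varepsilon=\frac{2\,[\,2s+2\ell+(1-2/p)d\,]}{s\,(d-3\ell)},\tag{2}$$

whenever $d>3\ell$ and $\varepsilon<1$ (Theorem 2). Where both theorems apply, they determine the excess dimension up to the factor $1-\varepsilon$, which approaches one as $p\downarrow2$ and $d\to\infty$. For $t<1/p$ we also obtain a polynomial cost with Hölder continuous fields. The threshold $\gamma_*$ is therefore exact in the two settings of Corollary 1.

The hard functions take two values and are constant on a piece of a flat through every point. They have many small cells whose values can be switched independently. Switching a cell changes its smooth subspace and leaves the function unchanged elsewhere, so only observations inside the cell reveal its value.

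Section 5 treats pointwise loss. There a simpler construction works for Lipschitz functions in dimension as low as three.

## 2 SETUP: FRAME FIELDS AND THEIR FUNCTION CLASSES

Fix $1\le\ell<d$, $0<s<t<\infty$, $2\le p\le\infty$, $1\le q\le\infty$ and $0\le\gamma\le1$. Functions on $\mathbb T^d$ are periodic Borel functions on $\mathbb R^d$, and $L_\infty$ norms are suprema over all points. We observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$

with independent $X_i$ uniform on $\mathbb T^d$ and independent $\xi_i\sim N(0,\sigma^2)$, $\sigma>0$. Constants may depend on these fixed parameters, and $n$ is large.

**Oriented classes.** A frame field is a Borel map $Q:\mathbb T^d\to O(d)$. Its first $\ell$ columns span $U(x)$, and $\Pi(x)$ is the orthogonal projector onto $U(x)$. Put $\Lambda=\mathrm{diag}(t^{-1}I_\ell,s^{-1}I_{d-\ell})$.

**Definition 1 (smoothness in a moving frame).** The class $\mathcal K_Q$ consists of the functions $|f|\le1$ with the following property. For each $r\in(0,1]$ there is a Borel family of polynomials $P_x$ of degree at most $\lfloor t\rfloor$ such that

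$$\sup_{|h|\le1}\ \big\|f\big(x+Q(x)r^\Lambda h\big)-P_x(h)\big\|_{L_p(dx)}\le r.\tag{3}$$

For constant $Q$, this is a local polynomial form of anisotropic Nikol'skii–Besov smoothness. We use no equivalence with the Fourier definition of Anonymous (2027).

**Regularity of the field.** Let $\mathcal Q_{\gamma,q}$ be the set of fields with

$$\big\|\,\|\Pi(x+z)-\Pi(x)\|_{\rm op}\big\|_{L_q(dx)}\le|z|^\gamma\qquad\text{for all }z\ne0.\tag{4}$$

The operator norm is the sine of the largest principal angle. The case $q=\infty$ gives Hölder fields, the case $q=1$ allows jumps, and $\gamma=0$ imposes no restriction. Set $\mathcal F=\bigcup_{Q\in\mathcal Q_{\gamma,q}}\mathcal K_Q$ and

$$R_n^\star=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2,\qquad
R_n^{\rm orc}=\sup_{Q\in\mathcal Q_{\gamma,q}}\inf_{\hat f}\sup_{f\in\mathcal K_Q}\mathbb E\|\hat f-f\|_2^2.$$

**Proposition 1 (benchmarks).** *We have $R_n^{\rm orc}\asymp\psi_n(D_*)$ and $\psi_n(D_*)\lesssim R_n^\star\lesssim\psi_n(d)$. For $p=\infty$, both upper bounds also hold for squared error at a fixed point.*

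## 3 COVERING BY MOVING ELLIPSOIDS

Condition (3) attaches to every point an ellipsoid on which $f$ is nearly polynomial. To describe $f$ with few ellipsoids, we need most points to lie in the ellipsoids of many other points. Let $E_x$ be the ellipsoid centered at $x$ with semi-axes $\lambda$ along $U(x)$ and $\delta$ across it. Write $|E|$ for its volume.

**Lemma 1 (covering).** *There are constants $c_0,c\in(0,1)$ and $C$ with the following property. Let $Q\in\mathcal Q_{\gamma,q}$, let $\delta,\eta\in(0,1]$, and suppose*

$$\delta\le\lambda\le\max\{\delta,\ c_0\eta^{1/q}\delta^{1-\gamma}\}.$$

*Then, for all $y\in\mathbb T^d$ outside a set of measure $C\eta$,*

$$\big|\{x\in\mathbb T^d:\ y\in E_x+\mathbb Z^d\}\big|\ge c|E|.$$

Over a distance $\delta$, the field turns by about $\delta^\gamma$. Neighboring ellipsoids therefore stay together for a length of about $\delta^{1-\gamma}$. The ellipsoids in (3) have length $\delta^{1-\gamma_*}$, which explains the threshold. The proof is in Appendix B.

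**Theorem 1 (upper bound).** *Assume*

$$\Big(\frac12-\frac1p\Big)D_\gamma\ \ge\ \frac{s\ell}{q},\tag{5}$$

*which always holds for $q=\infty$. Then $R_n^\star\le C(\log n)^3\,\psi_n(D_\gamma)$.*

Appendix C samples ellipsoids at random to build a net of $\mathcal F$, and then applies least squares. As an example, take an unknown Lipschitz field of hyperplanes, so that $\ell=d-1$. The effective dimension is then $1+(d-1)s/t$.

## 4 THE COST OF A ROUGH FRAME FIELD

### 4.1 The switching witness

We first need a large family of cubes, each of which can slide along its own subspace without meeting the others.

**Lemma 2 (private flats).** *Let $e\ge1$ be an integer, $a=\ell+e$, and $1/(e+1)<\nu<1$. For all small $\rho$ there is a family of disjoint axis-parallel cubes of side $\rho$ in $[1/3,2/3]^a$, with total volume $\mu\asymp\rho^{\nu\ell}$, having the following property. Each cube $A$ has a subspace $V_A=\{(v,S_Av):v\in\mathbb R^\ell\}$, with $\|S_A\|\le C$, such that $A+V_A$ meets no other cube.*

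Let $X$ be the union of the cubes. In the product space, give $X^c\times X$ the value 1 and $\mathbb R^a\times X^c$ the value 0. A point of $X\times X$ can leave its cube through the first factor and see only the value 1. It can also leave through the second factor and see only the value 0. Either value at that point is thus compatible with constancy along a flat. Additional coordinates supply flats for all other points.

**Proposition 2 (switching pattern).** *Let $d\ge3\ell+3$ and $\nu=2/(d-3\ell)$. For all small $\rho$ there is $\mu\asymp\rho^{\nu\ell}$ such that the following holds whenever $\delta\le\rho$ and $1/\delta\in\mathbb N$. There is a periodic partition of $\mathbb R^d$ into atoms, namely two background sets $O_0,O_1$ and finitely many bounded cells per period, with these properties.*

*(a) The cells fill a fraction $\mu^2$ of space, and each has volume at most $C\delta^{d-2\ell}\rho^{2\ell}$.*

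*(b) The fraction $b(u)$ of points within distance $u$ of an atom other than their own satisfies*

$$b(u)\le C\min\{1,u/\rho\}+C\mu^2\min\{1,u/\delta\}.$$

*(c) Give the cells arbitrary labels $\omega_c\in\{0,1\}$. Let $g_\omega$ equal $\omega_c$ on cell $c$ and $j$ on $O_j$. There are matrices $S_\omega(w)\in\mathbb R^{(d-\ell)\times\ell}$, constant on atoms and of norm at most $C$, such that*

$$g_\omega\big(w+(v,S_\omega(w)v)\big)=g_\omega(w)\qquad\text{for all }w\in\mathbb R^d,\ |v|\le 1/C.$$

Both statements are proved in Appendix D. The two scales have different roles. The background varies only at scale $\rho$. Cutting the cells at a finer scale $\delta$ lets the unknown labels use a fixed share of the smoothness budget, although the cells occupy little volume.

### 4.2 Lower bound and threshold

**Theorem 2 (lower bound).** *Let $sp\le1$, $d>3\ell$ and $\gamma<\gamma_*$, and suppose that the number $\varepsilon$ in (2) is less than 1.*

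*(i) If $\gamma\le1/q$, then $R_n^\star\ge c\,\psi_n\big(D_*+(1-\varepsilon)\ell(\gamma_*-\gamma)\big)$.*

*(ii) If $tp<1$, then for every $q\in[1,\infty]$ there is $D'>D_*$ with $R_n^\star\ge c\,\psi_n(D')$.*

Appendix E compresses the switching pattern until its flats are nearly parallel. The amount of compression is chosen to meet (4). Assouad's lemma, applied to the labels, then gives the bound.

**Corollary 1 (exact threshold).** *Consider either of the following settings.*

*(a) Hölder fields: $q=\infty$, $p=2$, $t<1/2$, and $d>3\ell+4+4\ell/s$.*

*(b) Fields with jumps: $q=1$, $2<p\le1/s$, $1-2/p<s/2$, any $t>s$, and $d\ge d_0(s,p,\ell)$.*

*If $\gamma\ge1-s/t$, then $R_n^\star\le C(\log n)^3R_n^{\rm orc}$. If $\gamma<1-s/t$, then $R_n^\star\ge c\,n^{\kappa}R_n^{\rm orc}$ for some $\kappa>0$.*

*Proof.* In (a), condition (5) is automatic and the bound on $d$ says that $\varepsilon<1$. In (b), condition (5) holds for large $d$, and $\varepsilon\to2(1-2/p)/s<1$. Apply Proposition 1 and Theorems 1 and 2. □

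**Corollary 2 (measurable fields).** *Let $\gamma=0$, $p=2$, $s\le1/2$ and $d>3\ell+4+4\ell/s$. For every $t>s$,*

$$\psi_n(d-\varepsilon\ell\gamma_*)\lesssim R_n^\star\lesssim\psi_n(d),\qquad \varepsilon=\frac{4(s+\ell)}{s(d-3\ell)}.$$

This follows from Theorem 2(i) and Proposition 1. The oracle saves $\ell\gamma_*$ dimensions, and an estimator that does not know the field keeps at most a fraction $\varepsilon$ of that saving. For $s=1/2$ and $\ell=1$, the fraction is $12/(d-3)$.

## 5 POINTWISE RISK

For loss at a point, one ambiguous location is enough. It can be built from the classical fibration of $\mathbb R^3$ by skew lines.

**Theorem 3 (pointwise lower bound).** *Let $p=q=\infty$, $s\le1$ and $d\ge3\ell$. Then*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E|\hat f(0)-f(0)|^2\ \ge\ c\,\psi_n(d-\ell\gamma).$$

*For $\gamma<\gamma_*$ this exceeds the oracle's pointwise risk by a power of $n$. For $\gamma=0$ the minimax pointwise risk has exact order $\psi_n(d)$.*

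Appendix F uses two families of ruled hyperboloids with the same asymptotic cones and different waists. The resulting functions differ at the origin, while their difference is square integrable.

## 6 RELATED WORK AND DISCUSSION

**One unknown frame.** Anonymous (2027) is our starting point. The two-block profile and the comparison with a known-frame oracle come from that paper. Goldenshluger & Lepski (2009) adapt to unknown index structure, Suzuki & Nitanda (2021) treat anisotropic Besov functions of unknown affine coordinates, and Serdyukova (2026) gives pointwise lower bounds for an unknown orientation. In these models the representation has finitely many parameters.

**Varying directions: the closest statistical work.** Juditsky et al. (2009) and Baraud & Birgé (2014) estimate compositions with an unknown smooth inner map. Kokot et al. (2026) learn a local metric and obtain intrinsic-dimension rates for functions that are constant along the normal spaces of a manifold. Wu & Maggioni (2026) study a manifold-index model. In those settings the directions come from a global map or manifold. We assume only a modulus of continuity for the field. We know of no earlier result that identifies the regularity at which an unknown field starts to change the minimax exponent.

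**Nikodym configurations.** For $\ell=1$, Lemma 2 is a construction for the minimal distance problem of Cohen et al. (2025). Hunter et al. (2026) obtained configurations of nearly full dimension by lifting sets without power differences. They also record the device of adding a coordinate to supply the remaining lines. Our proof follows their quadratic lift and uses a level-set pigeonhole argument in the style of Behrend (1946). We attribute the use of algebraic integers of high degree to Pohoata (2026), whose sharp planar exponent is the case $e=\ell=1$. We claim no priority for Lemma 2. Our contribution is the switching construction, the covering bound, and the statistical threshold at which they meet.

**Limitations.** The $L_2$ lower bounds require $s\le1/p$, $p$ near 2, and large $d$. Whether there is a polynomial $L_2$ cost for $s>1/2$, or in low dimension, remains open. For Hölder fields with $\gamma>0$, our $L_2$ converse also needs $t<1/p$. Below the threshold, the upper and lower $L_2$ exponents do not coincide in any fixed dimension. The logarithms are not optimized, and the estimator in Theorem 1 is not computationally efficient.

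**Perspective.** The entropy of a representation can greatly overstate its statistical cost. Conversely, smoothness along a subspace at every point can be almost useless when the subspaces are unknown. In the settings of Corollary 1, the deciding question is whether neighboring ellipsoids stay together along their full length.

## APPENDIX ROADMAP

Appendix A proves the benchmarks. Appendices B and C prove the upper bound, D and E the $L_2$ lower bounds, and F the pointwise bound.

We use two standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.12). In both, $c>0$ depends only on $C$ and $\sigma$.

- **Two points.** If a class contains $f_0,f_1$ with $n\|f_1-f_0\|_2^2\le C$, its minimax squared error at 0 is at least $c|f_1(0)-f_0(0)|^2$.
- **Assouad.** Suppose a class contains $f_0+\sum_j\omega_ju_j$ for all binary $\omega$, where the $u_j$ have disjoint supports and $n\|u_j\|_2^2\le C$. Then its minimax squared $L_2$ risk is at least $c\sum_j\|u_j\|_2^2$.

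## A BENCHMARKS (PROPOSITION 1)

**Upper bounds.** Choose a bounded radial kernel $w$ on the unit ball with $\int wP=P(0)$ for all polynomials of degree at most $\lfloor t\rfloor$. For $A_x=Q(x)r^\Lambda$, set

$$\hat f(x)=\frac1{n|\det A_x|}\sum_{i=1}^nY_i\sum_{k\in\mathbb Z^d}w\big(A_x^{-1}(X_i+k-x)\big).$$

Its bias is

$$\int w(h)\,[f(x+A_xh)-P_x(h)]\,dh-[f(x)-P_x(0)],$$

which has $L_p$ norm at most $Cr$ by (3). Its variance is at most $C/(n|\det A_x|)=Cr^{-D_*/s}/n$. Optimizing $r$ gives $\psi_n(D_*)$.

Now take $A_x=r^{1/s}Q(x)$. Since $r^{1/s}r^{-\Lambda}$ is a contraction, the same bias bound holds. Since $w$ is radial, the estimator no longer depends on $Q$. Its variance is at most $Cr^{-d/s}/n$, which gives $\psi_n(d)$. For $p=\infty$, all these bounds hold at every point.

**Lower bound.** Take $Q=I$ and $r_0^2=\psi_n(D_*)$. Tile the torus by boxes with $\ell$ sides $1/\lceil r_0^{-1/t}\rceil$ and $d-\ell$ sides $1/\lceil r_0^{-1/s}\rceil$. Place a rescaled smooth bump of height $cr_0$ in any subset of the boxes.

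For $r\ge r_0$, condition (3) holds with $P_x=0$. For $r<r_0$, the Taylor polynomial has error at most $Ccr_0(r/r_0)^{(\lfloor t\rfloor+1)/t}\le r$. Each bump has squared norm of order $r_0^{2+D_*/s}=1/n$. Assouad's lemma gives risk at least $cr_0^2$. □

## B COVERING (LEMMA 1)

If $\lambda=\delta$, the ellipsoids are balls and the claim is immediate. Assume $\delta<\lambda\le c_0\eta^{1/q}\delta^{1-\gamma}$.

**Step 1 (a Lipschitz substitute).** Mollify $\Pi$ at scale $\delta$ to obtain $\Pi_\delta$. By (4),

$$\|\Pi-\Pi_\delta\|_q\le\delta^\gamma,\qquad\|\nabla\Pi_\delta\|_q\le C\delta^{\gamma-1}.$$

Let $\mathsf M$ be the Hardy–Littlewood maximal operator. Every smooth $u$ satisfies (Hajłasz, 1996)

$$|u(x)-u(y)|\le C|x-y|\,\big(\mathsf M|\nabla u|(x)+\mathsf M|\nabla u|(y)\big).$$

Put $A=C\eta^{-1/q}$. Chebyshev's inequality and the weak-type bound for $\mathsf M$ give a set $G\subset\mathbb T^d$ with $|G^c|\le\eta$ on which $\|\Pi-\Pi_\delta\|\le A\delta^\gamma$ and $\Pi_\delta$ is $A\delta^{\gamma-1}$-Lipschitz. For $q=\infty$, take $G=\mathbb T^d$.

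Extend $\Pi_\delta|_G$ entrywise to a matrix field $W$ on the torus with Lipschitz constant $CA\delta^{\gamma-1}$. If $c_0$ is small, then $\lambda W$ is 1-Lipschitz, and $\lambda\|W-\Pi\|\le\delta$ on $G$.

**Step 2 (a random displacement).** Let $v,v'$ be independent and uniform on the ball of radius $1/4$ in $\mathbb R^d$. Define

$$\Phi(x)=x+\lambda W(x)v+\delta v',$$

and let $\phi_x$ be the density of $\Phi(x)$ on the torus. For fixed $v,v'$, the map $\Phi-\mathrm{id}$ is periodic and $1/4$-Lipschitz. Hence $\Phi$ is a bijection of the torus with Lipschitz constant at most $5/4$. Averaging over $v,v'$ gives

$$\int\phi_x(y)\,dx\ge(4/5)^d\qquad\text{for almost every }y.$$

The function $y\mapsto\int_{G^c}\phi_x(y)\,dx$ has integral at most $\eta$. By Markov's inequality, $\int_G\phi_x(y)\,dx\ge c$ outside a set of measure $C\eta$.

**Step 3 (comparison with the ellipsoids).** For $x\in G$, the vector $\Phi(x)-x$ lies within $\delta/2$ of $\lambda\Pi(x)v$. Thus $\Phi(x)\in E_x$. Conditioning on $v$ bounds the density of $\Phi(x)$ in $\mathbb R^d$ by

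$$C\delta^{-d}\sup_z\mathbb P\big(|\lambda\Pi(x)v-z|\le\delta\big)\le C\delta^{-d}(\delta/\lambda)^\ell\le C/|E|.$$

Since $E_x$ has diameter at most 2, it follows that $\phi_x\le C|E|^{-1}\mathbf 1_{E_x+\mathbb Z^d}$. Combining this with Step 2 proves the lemma. □

## C UPPER BOUND (THEOREM 1)

Write $D=D_\gamma$ and $\bar\gamma=\min\{\gamma,\gamma_*\}$. Fix $r\le1/2$ and put $T=1+\log(1/r)$. For $0\le i\le\lfloor\log_2(1/r)\rfloor$, define

$$\tau_i=2^ir,\qquad\eta_i=4^{-i},\qquad r_i=\tau_i\eta_i^{1/p}\in[r,1].$$

**Step 1 (charts at level $i$).** Let $f\in\mathcal K_Q$ with $Q\in\mathcal Q_{\gamma,q}$. Apply Lemma 1 with

$$\eta=\eta_i,\qquad\delta=r_i^{1/s},\qquad\lambda=\max\{\delta,\ c_0\eta_i^{1/q}\delta^{1-\bar\gamma}\}.$$

Then $\lambda\le r_i^{1/t}$, and (5) gives

$$|E|^{-1}\le C\eta_i^{-\ell/q}r_i^{-D/s}=Cr^{-D/s}\,4^{\,i[\ell/q-(1/2-1/p)D/s]}\le Cr^{-D/s}.$$

The chart at $x$ consists of $E_x$ and the polynomial from (3) at resolution $r_i$, viewed as a function on $E_x$. Call a point of $E_x$ bad if this polynomial differs from $f$ there by more than $\tau_i$. By (3), Fubini's theorem and Chebyshev's inequality, the bad set has measure at most $\eta_i|E|$ on average over $x$.

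Draw $M=\lceil CT/|E|\rceil$ independent uniform centers. By Lemma 1 and $\eta_i\ge r^2$, the expected uncovered measure is at most $C\eta_i+e^{-cM|E|}\le C\eta_i$. The expected sum of the bad measures is at most $CT\eta_i$. Fix a realization in which the two quantities total at most $CT\eta_i$.

**Step 2 (encoding).** Discard each chart whose bad set fills more than half of its ellipsoid. This uncovers a further measure of at most $CT\eta_i$. Every remaining polynomial is bounded by 2 on half of its ellipsoid. By compactness in the space of polynomials, its coefficients in the normalized coordinates of the ellipsoid are bounded by a constant.

All semi-axes are at least $r^{1/s}$. Round the centers, the defining matrices and the coefficients to precision $r^C$. For large $C$, this changes each ellipsoid by measure at most $r^2/M$, and each polynomial by at most $r$ on it. A chart then takes $CT$ bits, so all levels together take $CT^3r^{-D/s}$ bits.

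If $f,g\in\mathcal F$ have the same code, then $|\{|f-g|>4\tau_i\}|\le CT\eta_i$ for every $i$. At the last level $4\tau_i>2$. Hence

$$\|f-g\|_2^2\le16r^2+\sum_i(8\tau_i)^2\,CT\eta_i\le CT^2r^2.$$

Choosing one function per code gives a $CTr$-net $\mathcal G\subset\mathcal F$ with $\log|\mathcal G|\le CT^3r^{-D/s}$.

**Step 3 (least squares).** Let $\hat f$ be the least squares estimator over $\mathcal G$. It minimizes

$$L_g=\sum_j\big[(Y_j-g(X_j))^2-(Y_j-f(X_j))^2\big].$$

Put $\kappa=1/(4\sigma^2+4)$. Integrating the Gaussian noise and using $|g-f|\le2$ gives

$$\mathbb Ee^{-\kappa L_g}\le\Big(\int e^{-\kappa(g-f)^2/2}\Big)^n\le e^{-n\kappa\|g-f\|_2^2/4}.$$

Summing over $\mathcal G$ and applying Jensen's inequality yields

$$\tfrac14n\kappa\,\mathbb E\|\hat f-f\|_2^2\le\kappa\,\mathbb EL_{\hat f}+\log|\mathcal G|\le n\kappa\min_{g\in\mathcal G}\|g-f\|_2^2+\log|\mathcal G|.$$

The choice $r^2=\psi_n(D)$ completes the proof. □

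## D PRIVATE FLATS AND THE SWITCHING PATTERN

### D.1 Proof of Lemma 2

**Step 1 (the ring).** Fix a large integer $k$, and let $\theta=2^{1/k}$ and $\Gamma=\mathbb Z[\theta]\subset\mathbb R$. Identify $\Gamma$ with $\mathbb Z^k$ through the basis $1,\theta,\dots,\theta^{k-1}$, and let $\langle\cdot,\cdot\rangle$ be the standard inner product of coefficient vectors. Let $\varphi(x)$ be the coefficient of $\theta^{k-1}$, and let $x^*$ have the coefficients of $x$ in reverse order. Since $\varphi(\theta^{i+j})=\mathbf 1\{i+j=k-1\}$ for $0\le i,j<k$,

$$\varphi(hx^*)=\langle h,x\rangle.$$

If $x\ne0$ has coefficients of size $O(N)$, then all its conjugates are $O(N)$ and their product is a nonzero integer. Therefore

$$|x|\ge cN^{1-k}.\tag{6}$$

Write $\Gamma_N$ for the elements whose coefficients lie in $\{0,\dots,N-1\}$.

**Step 2 (a quadratic level set).** For an integer $b\ge2$, put $R=b^e$ and define

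$$F(\tau,u)=2\sum_{j=0}^{e-1}b^j\varphi(u_j)-\sum_{i=1}^\ell\langle\tau_i,\tau_i\rangle,\qquad(\tau,u)\in\Gamma^\ell\times\Gamma^e.$$

On $\Gamma_R^\ell\times\Gamma_{Rb}^e$, the function $F$ takes $O(R^2)$ values. Some level set $Z$ therefore has at least $cR^{k\ell-2}(Rb)^{ke}$ elements.

For $(\tau,u)\in Z$, expand coefficients in base $b$ to write $\tau_i^*=\sum_jb^jv_{ji}$ with $v_{ji}\in\Gamma_b$. Let $v$ be the matrix $(v_{ji})$. For $h\in\Gamma^\ell$, the terms linear in $h$ cancel:

$$F(\tau+h,u+vh)=F(\tau,u)-\sum_i\langle h_i,h_i\rangle.$$

Consequently $u'-u-v(\tau'-\tau)\ne0$ for every other point $(\tau',u')\in Z$. The entries of this vector have coefficients $O(Rb)$. By (6), its length in $\mathbb R^e$ is at least $c(Rb)^{1-k}$.

**Step 3 (rescaling).** Map $(\tau,u)$ to $C^{-1}(\tau/R,\ u/(Rb))$ and translate the image into $[0.4,0.6]^a$. The slope becomes $S=v/b$, which is bounded. In the new coordinates, distinct points satisfy

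$$|u'-u-S(\tau'-\tau)|\ge c(Rb)^{-k}.$$

Cubes of side $\rho\le c'b^{-k(e+1)}$ centered at these points thus have the required property.

Given a small $\rho$, take the largest admissible $b$, so that $\rho\asymp b^{-k(e+1)}$. The total volume is at least

$$cb^{-k\ell}R^{-2}\asymp\rho^{(k\ell+2e)/(k(e+1))}.$$

For large $k$ the exponent is less than $\nu\ell$. Delete cubes until the volume has order $\rho^{\nu\ell}$. □

### D.2 Proof of Proposition 2

Apply Lemma 2 with $e=\lfloor(d-3\ell)/2\rfloor$. Then $1/(e+1)<\nu<1$ and $d-2a\ge\ell$. Repeat the cubes periodically and call their union $X$. Write $w=(x,y,z)\in\mathbb R^a\times\mathbb R^a\times\mathbb R^{d-2a}$, and set

$$O_0=\{y\notin X\},\qquad O_1=\{x\notin X,\ y\in X\}.$$

Cut each column $A\times A'\times\mathbb R^{d-2a}$ by grids of mesh $\delta$ in orthonormal coordinates of $V_A^\perp$, of $V_{A'}^\perp$, and in the standard coordinates of $z$. Choose the grids periodically. The pieces are the cells, and (a) follows.

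For (b), the points whose $x$ or $y$ component lies within $u$ of $\partial X$ form a fraction at most $C\min\{1,u/\rho\}$. Any other point within $u$ of a different atom lies in a column, within $u$ of a cutting hyperplane. Since $\delta\le\rho$, such points form a fraction at most $C\min\{1,u/\delta\}$ of each column.

For (c), assign a subspace to each atom and consider moves of length at most $1/3$ along it. Such moves cannot reach another periodic copy of the cubes.

- On a cell of $A\times A'\times\mathbb R^{d-2a}$ with label 1, use $V_A\times0\times0$. The point stays in its cell or enters $O_1$.
- On a cell with label 0, use $0\times V_{A'}\times0$. The point stays in its cell or enters $O_0$.
- On $O_0$ and $O_1$, use the first $\ell$ coordinate directions of $z$. The point stays in its atom.

In each case $g_\omega$ is unchanged.

Finally, replace the first $\ell$ coordinates of $z$ by $x_i+y_i+z_i$, $i\le\ell$, and list these new coordinates first. This change of variables is unimodular. It preserves periodicity and volume, and changes distances by bounded factors. Every assigned subspace becomes a graph of bounded slope over the first $\ell$ coordinates. □

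## E LOWER BOUND (THEOREM 2)

The hypothesis $\varepsilon<1$ implies $d-3\ell>4$, so Proposition 2 applies. Let $\rho$ be small and take $\delta=1/\lceil\rho^{-1}\mu^{-2/(sp)}\rceil$. Since $sp\le1$, Proposition 2(b) gives

$$b(u)\le C(u/\rho)^{sp},\qquad b(u)\le C\min\{1,u/\delta\}.\tag{7}$$

**Step 1 (parameters).** Choose a small constant $c_1$, and then a much smaller constant $c_2$. Put $\varsigma=\delta$ in case (i), and $\varsigma=c_1\delta^{1/(1-tp)}$ in case (ii). Recall that $\Delta=\gamma_*/s$, and define $H,K,B$ by

$$H^{(\gamma_*-\gamma)/s}=c_2\,\rho\,(\varsigma/\rho)^\gamma,\qquad K=\lfloor c_1H^{-1/t}\rfloor,\qquad B=\lfloor c_1\rho H^{-\Delta}\rfloor.\tag{8}$$

Then $H\to0$ as $\rho\to0$, and $\rho H^{-\Delta}\ge1/c_2$. So $K$ and $B$ are positive integers, each at least half of its unrounded value, and $KB\le c_1^2\rho H^{-1/s}$.

Let $\Psi=\mathrm{diag}(KI_\ell,KBI_{d-\ell})$. For labels invariant under $\Psi\mathbb Z^d$, define the periodic function

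$$f_\omega(x)=Hg_\omega(\Psi x).$$

The map $\Psi$ preserves the uniform measure on the torus. In case (i), let $U(x)$ be the graph of $S_\omega(\Psi x)/B$. In case (ii), use the same definition after convolving $S_\omega$ with a standard mollifier supported in a ball of radius $\varsigma$. Complete $U$ to a Borel frame field $Q$.

**Step 2 (regularity of the field).** All slopes are $O(1/B)$, and the projector is a Lipschitz function of the slope. In case (i), $U$ is constant on the preimage of each atom. By (7), the left side of (4) is at most

$$CB^{-1}\min\{1,KB|z|/\delta\}^{1/q}.$$

In case (ii) it is at most $CB^{-1}\min\{1,KB|z|/\varsigma\}$. In both cases, (8) bounds it by

$$CB^{-1}(KB|z|/\varsigma)^\gamma\le C(c_2/c_1)|z|^\gamma\le|z|^\gamma.$$

Thus $Q\in\mathcal Q_{\gamma,q}$.

**Step 3 (regularity of the function).** We verify (3) with the constant polynomial $P_x=f_\omega(x)$. It is immediate for $r\ge H$, so let $r<H$. Write $Q(x)r^\Lambda h=v+v'$ with $v\in U(x)$, $|v|\le r^{1/t}$ and $|v'|\le r^{1/s}$. Then

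$$|\Psi v|\le CKr^{1/t}\le Cc_1,\qquad|\Psi v'|\le KBr^{1/s}.$$

Consider case (i). If $\Psi x$ and $\Psi(x+v')$ lie in the same atom, Proposition 2(c) at the second point gives $f_\omega(x+v+v')=f_\omega(x)$. By (7), the norm in (3) is at most

$$H\,b(KBr^{1/s})^{1/p}\le CH(KB/\rho)^s\,r\le Cc_1^{2s}r.$$

In case (ii), the same argument applies unless $\Psi x$ is within $\varsigma$ of another atom. At the remaining points, a change of value also requires $\Psi x$ to be within $|\Psi v|+|\Psi v'|$ of another atom. The value therefore changes on a set of measure at most

$$b(2KBr^{1/s})+b\big(\min\{\varsigma,CKr^{1/t}\}\big).$$

The first term is treated as before. The second is at most

$$C\delta^{-1}\varsigma^{1-tp}(Kr^{1/t})^{tp}\le Cc_1(r/H)^p.$$

For small $c_1$, we conclude that $f_\omega\in\mathcal K_Q$ in both cases.

**Step 4 (information per cell).** Put $r_0=H\mu$. Switching one label adds or removes a function $u_c=H\mathbf 1_{\Psi^{-1}c}$ on the torus. These functions have disjoint supports, and $\sum_c\|u_c\|_2^2=r_0^2$. Since $\det\Psi\asymp\rho^{d-\ell}H^{-D_*/s}$, Proposition 2(a) gives

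$$\|u_c\|_2^2\le CH^{2+D_*/s}\rho^\ell(\delta/\rho)^{d-2\ell}\le Cr_0^{2+D_*/s}\,\rho^{\ell(1-\nu\chi)},\tag{9}$$

where

$$\chi=2+\frac{D_*}s-\frac{2(d-2\ell)}{sp}>0.$$

Using $D_*+s\ell\Delta=d$ and $p\ge2$, we find

$$\nu(\chi+\ell\Delta)=\nu\Big(2+\frac{(1-2/p)d+4\ell/p}s\Big)\le\varepsilon<1.\tag{10}$$

By (8), $r_0$ is comparable to a fixed positive power of $\rho$. So (9) and (10) give $\|u_c\|_2^2\le Cr_0^{2+D'/s}$ for some $D'>D_*$.

In case (i) we can be explicit. There (8) gives

$$r_0^{(\gamma_*-\gamma)/s}\asymp\rho\,\mu^{(2\gamma/p+\gamma_*-\gamma)/s}\ge\rho\mu^\Delta\asymp\rho^{1+\nu\ell\Delta}.$$

By (10), $(1-\nu\chi)/(1+\nu\ell\Delta)\ge1-\varepsilon$. Hence we may take

$$D'=D_*+(1-\varepsilon)\ell(\gamma_*-\gamma).$$

Finally, choose $\rho$ so that $r_0^2\asymp\psi_n(D')$. Then $n\|u_c\|_2^2\le C$, and Assouad's lemma gives $R_n^\star\ge cr_0^2$. □

## F POINTWISE RISK (THEOREM 3)

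**Step 1 (ruled level sets).** For $w=(z,u)\in\mathbb C\times\mathbb R$ and $\tau\in[0,1]$, put

$$Z(w;\tau)=\Big(1-\frac{|z|^2}{1+\tau+u^2}\Big)_+.$$

This function takes values in $[0,1]$ and is Lipschitz in $(w,\tau)$. On its support $|z|^2\le2+u^2$, so

$$|Z(w;\tau)-Z(w;\tau')|\le\frac{C|\tau-\tau'|}{1+|w|^2}.\tag{11}$$

Define $b=\max\{1+\tau,|z|^2-u^2\}^{1/2}$ and $S=iz/(b+iu)$. For real $v$,

$$|z+Sv|^2=|z|^2\,\frac{b^2+(u+v)^2}{b^2+u^2}.$$

If $b^2=1+\tau$, this shows that $Z$ is constant on the line $(z+Sv,u+v)$. Otherwise $|z|^2=b^2+u^2$, and $Z$ vanishes on the whole line.

The slope satisfies $|S|\le1$ and is Lipschitz in $(w,\tau)$. Indeed, its partial derivatives in $z,u,b$ are bounded by $|b+iu|^{-1}\le1$. In the region $b^2=|z|^2-u^2$, we also have $|\nabla b|\le\sqrt2|z|=\sqrt2|b+iu|$.

**Step 2 (nesting).** Write a point of $\mathbb R^d$ as $(w_1,\dots,w_\ell,y)$ with $y\in\mathbb R^{d-3\ell}$. For $\omega\in\{0,1\}$, set

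$$\tau_0=\omega(1-|y|)_+,\qquad\tau_j=Z(w_j;\tau_{j-1}),\qquad g_\omega=\tau_\ell.$$

By induction on $j$, the Lipschitz function $g_\omega$ is constant on the product of the $\ell$ lines from Step 1. This flat is a graph over $(u_1,\dots,u_\ell)$, with a bounded Lipschitz slope $S_\omega$. By (11),

$$|g_1-g_0|\le C(1-|y|)_+\prod_j(1+|w_j|^2)^{-1},$$

which is square integrable. At the point where $y=0$ and every $w_j=(1/2,0)$, each $\tau_j$ is strictly increasing in $\tau_{j-1}$, so $g_1>g_0$. Translate this point to the origin and list the coordinates $u_j$ first.

**Step 3 (scaling).** For small $\delta$, let $B=C_1\delta^{-\gamma}$ and $\Psi=\delta^{-1}\mathrm{diag}(B^{-1}I_\ell,I_{d-\ell})$. Take a smooth cutoff $\zeta$ supported in $|x|\le1/8$, with $\zeta(0)=1$. Take a second cutoff $\tilde\zeta$ equal to 1 on $|x|\le1/4$ and supported in $|x|<1/2$. Define

$$f_\omega(x)=c\,\delta^s\zeta(x)g_\omega(\Psi x),$$

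let $U(x)$ be the graph of $\tilde\zeta(x)S_\omega(\Psi x)/B$, and extend both periodically. The projector has increments at most $CB^{-1}\min\{1,|x-x'|/\delta\}$. Hence (4) holds for large $C_1$.

For $r\ge\delta^s$, condition (3) holds with $P_x=0$. For $r<\delta^s$, only centers with $|x|\le1/4$ modulo $\mathbb Z^d$ matter. On the ellipsoid at such a center, $g_\omega\circ\Psi$ differs from its central value by at most

$$Cr^{1/s}/\delta\le Cr/\delta^s,$$

because it is constant along $U(x)$ and $s\le1$. On the same ellipsoid, $\zeta$ is within $Cr$ of its Taylor polynomial of degree $\lfloor t\rfloor$. Thus $f_\omega\in\mathcal F$ for small $c$.

Finally,

$$|f_1(0)-f_0(0)|\asymp\delta^s,\qquad\|f_1-f_0\|_2^2\le C\delta^{2s}/\det\Psi\le C\delta^{2s+d-\ell\gamma}.$$

Take $\delta=n^{-1/(2s+d-\ell\gamma)}$ and apply the two-point bound. The remaining assertions follow from Proposition 1. □
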